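\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\SF}{S_{\mathcal{F}}}
\newcommand{\bo}{\boldsymbol{\beta}_0}
\newcommand{\bh}{\widehat{\boldsymbol{\beta}}_{0k}}
\newcommand{\Su}{\boldsymbol{\Sigma}_{uu}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\tl}[1]{\widetilde{\mathbf{#1}}}

\begin{document}

\title{\bf $k$NN estimation in semi-functional partial linear regression with
measurement error: A short proof based on sums over balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns a partial linear model with a functional covariate in its
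nonparametric part and an error-prone covariate in its linear part. For $k$NN
estimators in this model, Novo, Aneiros and Vieu stated a central limit theorem, a
law of the iterated logarithm and a uniform rate of convergence. A short proof of the
three results is given, which takes nothing from the literature on nonparametric or
semiparametric regression. It rests on one bound for sums over balls and one expansion
of a residual sum of squares. The conditions on the moments, the kernel and the number
of neighbours are relaxed. Two points left implicit in the original statement are made
explicit, and examples show that this is necessary.
\end{abstract}

\section{Introduction}

When one of the predictors in a regression problem is a curve, it is often convenient
to leave its effect unspecified while the scalar predictors act linearly (see
\citealt{fv06} for background on nonparametric methods for functional data). This leads
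to the Semi-Functional Partial Linear model of \cite{av06},
\begin{equation}\label{model}
Y=X^{\top}\bo+m(\cX)+\varepsilon,\qquad \E(\varepsilon\mid X,\cX)=0 .
\end{equation}
Here $Y\in\mathbb{R}$, $X\in\mathbb{R}^p$, and $\cX$ lies in a subset $\SF$ of a
semi-metric space $(\mathcal{F},d)$; the unknowns are $\bo$ and $m(\cdot)$. We study the
case in which $X$ is seen only through
\begin{equation}\label{me}
W=X+U,
\end{equation}
where $U$ is centred, independent of $(X,\cX,Y)$, and has a known covariance matrix
$\Su$.

For scalar $\cX$, \cite{lhc99} estimated $\bo$ by combining kernel smoothing with a
correction for attenuation, and \cite{zzz20} carried this method over to functional
$\cX$. Smoothing by $k$ nearest neighbours ($k$NN) was analysed by \cite{kv13} in
functional nonparametric regression, and by \cite{lav20} in model (\ref{model}) with $X$
observed. The two lines of work meet in \cite{nav25}. Their main theorem (Theorem 4.1
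of the arXiv version) gives asymptotic normality and the law of the iterated logarithm
for the $k$NN estimator of $\bo$ in (\ref{model})--(\ref{me}), and a uniform rate for
the estimator of $m(\cdot)$.

The proof in \cite{nav25} is the only one we know. It uses ten lemmas. These in turn
call on the uniform convergence theorem of \cite{kv13}, two lemmas and part of the main
proof of \cite{lav20}, a lemma on weighted sums from \cite{av06}, and arguments from
\cite{lhc99}. The purpose of this paper is to replace that whole chain, imported
results included, by three short steps.
\begin{enumerate}
\item Sums over small balls are uniformly close to their means (Lemma \ref{balls}).
\item A monotone kernel is a mixture of indicators of balls. The first step therefore
controls the random bandwidth, the weights and the error of the smoother all at once
(Lemma \ref{knn}).
\item The residual sum of squares of the smoother differs from the sum of squared errors
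by $o(\sqrt n)$ (Lemma \ref{rss}). By polarization, this one scalar statement handles
every product in the estimator, and the measurement error needs no treatment of its own.
\end{enumerate}
The only tools quoted are the inequalities of Bernstein and Burkholder and the classical
limit theorems for independent and identically distributed (iid) variables.

The individual devices are not new. Covering $\SF$ by balls of radius $\log n/n$ follows
\cite{fltv10} and \cite{kv13}, and enclosing a set between two members of a finite
family is the usual bracketing argument (\citealt{vw96}, Section 2.4). Uniform bounds
over balls were applied to $k$NN methods by \cite{kp11} and \cite{po21}, in settings
where the balls form a Vapnik--Chervonenkis class; no such property is assumed here.
Passing from a kernel to indicators is a form of the integration by parts of
\cite{na65}. Conditioning on the design to study quadratic forms is standard in partial
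linear models (\citealt{sp88}, \citealt{cjn18}), and the moment bound we derive for such
a form is of the type found by \cite{wh60}. Our contribution is the short route obtained
by combining them.

The paper is organised as follows. Section \ref{estim} recalls the estimators, and
Section \ref{assum} lists the assumptions and compares them with the original ones. The
theorem is stated in Section \ref{asymp}, together with the two points on which the
original statement has to be made precise. Section \ref{conclu} concludes. The proofs
are collected in Appendix \ref{app}.

\section{The $k$NN-based estimators}\label{estim}

Let $(X_i,\cX_i,Y_i,U_i)$, $i\ge1$, be iid copies of $(X,\cX,Y,U)$. Put $W_i=X_i+U_i$,
$\mathbf{W}=(W_1,\dots,W_n)^{\top}$ and $\mathbf{Y}=(Y_1,\dots,Y_n)^{\top}$. Write
$B(\chi,s)=\{z\in\mathcal{F}:d(\chi,z)\le s\}$, which is empty for $s<0$, and let
$N(\chi,s)$ be the number of indices $i\le n$ with $\cX_i\in B(\chi,s)$. Given a kernel
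$K$ and an integer $k=k_n\le n$, the bandwidth and the weights at $\chi\in\SF$ are
\[
H_{k,\chi}=\min\{s: N(\chi,s)\ge k\},\qquad
\omega_k(\chi,\cX_i)=\frac{K\big(d(\chi,\cX_i)/H_{k,\chi}\big)}
{\sum_{j=1}^nK\big(d(\chi,\cX_j)/H_{k,\chi}\big)} .
\]
(Writing $\ge k$ instead of $=k$ allows for ties, and changes nothing when the latter
minimum exists.) Let $\mathbf{V}$ be the matrix with entries
$v_{ij}=\omega_k(\cX_i,\cX_j)$, and let $\tl{A}=(\mathbf{I}-\mathbf{V})\mathbf{A}$
whenever $\mathbf{A}$ has $n$ rows. The estimators of \cite{nav25} are
\begin{equation}\label{est}
\bh=\big(\tl{W}^{\top}\tl{W}-n\Su\big)^{-1}\tl{W}^{\top}\tl{Y},\qquad
\widehat m_k(\chi)=\sum_{i=1}^n\omega_k(\chi,\cX_i)\big(Y_i-W_i^{\top}\bh\big).
\end{equation}
The proof will show that, almost surely (a.s.), they are well defined for all large $n$.

\section{Technical assumptions}\label{assum}

Write $\E(X\mid\cX)=(g_1(\cX),\dots,g_p(\cX))^{\top}$, $\eta=X-\E(X\mid\cX)$,
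$\sigma^2=\E\varepsilon^2$ and $\varphi_\chi(s)=P(\cX\in B(\chi,s))$. Let
$\psi_{\SF}(s)$ be the logarithm of the least number of open balls of radius $s$ that
cover $\SF$. With $\phi$ and $\alpha$ as in (A1) below, we abbreviate
\[
h=\phi^{-1}\Big(\frac kn\Big),\qquad
\psi_n=\psi_{\SF}\Big(\frac{\log n}{n}\Big),\qquad
\rho_n=h^{\alpha}+\sqrt{\frac{\psi_n}{k}} .
\]
The letters $c$ and $C$ stand for positive nonrandom constants, whose values may change
from place to place. We assume the following.

\begin{itemize}
\item[(A1)] There are a number $\alpha>0$, a function $g$ with $\inf_{\SF}g>0$, and a
function $\phi\ge0$ regularly varying at $0$, such that
\[
\sup_{\chi\in\SF}\Big|\frac{\varphi_\chi(s)}{\phi(s)}-g(\chi)\Big|=O(s^\alpha)
\quad\text{as }s\downarrow0 .
\]
Moreover, $\phi(0)=\phi(0+)=0$ and $\phi'(s)<C$ for all small $s>0$.
\item[(A2)] Each $f\in\{m,g_1,\dots,g_p\}$ is $\alpha$-H\"older:
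$|f(\chi)-f(\chi')|\le Cd(\chi,\chi')^\alpha$ on $\SF$.
\item[(A3)] $K:[0,\infty)\to[0,\infty)$ is nonincreasing and has support $[0,1]$.
\item[(A4)] $\sum_n e^{-\theta\psi_n}<\infty$ for some $\theta>0$.
\item[(A5)] $\sqrt n\,\rho_n^2\to0$.
\item[(A6)] For some $r>4$, $\E(|Y|^r+\|X\|^r\mid\cX)\le C$ and $\E\|U\|^r<\infty$. The
matrix $\bB=\E(\eta\eta^{\top})$ is positive definite.
\end{itemize}

\begin{remark}\label{compare}
These conditions follow from the hypotheses of \cite{nav25}, once their ``positive
function'' $g$ is understood to be bounded away from zero, as it has to be (see Remark
\ref{gpos}). Indeed, (A1)--(A4) and (A6) are contained in their assumptions (A2)--(A4)
and (A6), which also ask for a Lipschitz kernel and for moments of every order.
Condition (A5) follows from their requirements $\sqrt n\,h^\alpha\to0$ and
$\sqrt n\,\psi_n/k\to0$. Their other restrictions on $k$ are not needed.

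The relaxation in (A5) is useful. Since $k/n=\phi(h)\le Ch$ and $k/\sqrt n\to\infty$, we
have $\sqrt n\,h\to\infty$, so that $\sqrt n\,h^\alpha\to0$ is possible only for
$\alpha>1$. By contrast, (A5) admits the Lipschitz case. If $\alpha=1$, $\phi(s)=s$ and
$\psi_n\asymp\log n$, it holds whenever $\sqrt n\log n\ll k\ll n^{3/4}$.
\end{remark}

\section{Asymptotic results}\label{asymp}

With $a^{\otimes2}=aa^{\top}$, define
\begin{equation}\label{gamma}
\bG=\E(\varepsilon^2\eta\eta^{\top})+(\bo^{\top}\Su\bo)\bB+\sigma^2\Su
+\E\big\{(UU^{\top}-\Su)\bo\big\}^{\otimes2},
\end{equation}
and let $\sigma_{jj}$ be the $j$th diagonal entry of $\bB^{-1}\bG\bB^{-1}$.

\begin{theorem}\label{main}
If (A1)--(A6) hold, then:
\begin{itemize}
\item[(i)] $\sqrt n(\bh-\bo)\to N(0,\bB^{-1}\bG\bB^{-1})$ in distribution.
\item[(ii)] For $j=1,\dots,p$,
$\displaystyle\limsup_{n\to\infty}\Big(\frac{n}{2\log\log n}\Big)^{1/2}
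|\widehat\beta_{0kj}-\beta_{0j}|=\sigma_{jj}^{1/2}$ a.s.
\item[(iii)] $\displaystyle\sup_{\chi\in\SF}|\widehat m_k(\chi)-m(\chi)|
=O\bigg(\phi^{-1}\Big(\frac kn\Big)^{\alpha}
+\sqrt{\frac{\psi_{\SF}(\log n/n)}{k}}\bigg)$ a.s.
\end{itemize}
\end{theorem}

\begin{remark}\label{homo}
If the error has constant conditional variance, then
$\E(\varepsilon^2\eta\eta^{\top})=\sigma^2\bB$. The first two terms of (\ref{gamma}) then
add up to $\E(\varepsilon-U^{\top}\bo)^2\,\bB$, and $\bG$ is the matrix given by
\cite{nav25}. Their formula presupposes this identity, which (\ref{model}) alone does not
imply. For instance, it fails if $\eta$ is uniform on $[-1,1]$ and $\varepsilon$ is
$\eta$ times an independent random sign. Formula (\ref{gamma}) covers both cases.
\end{remark}

\begin{remark}\label{gpos}
Pointwise positivity of $g$ is not enough for the theorem. Appendix \ref{counter} gives a
homoscedastic model with $g>0$ and $\inf g=0$ that meets every other hypothesis of
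\cite{nav25}, and in which (i), (ii) and (iii) are all false.
\end{remark}

\section{Concluding comments}\label{conclu}

The asymptotic theory of the estimators (\ref{est}) has been derived from a single
uniform bound for sums over balls. Because this bound is uniform in the radius, the
randomness of the $k$NN bandwidth causes no extra work. The later steps use only the two
conclusions of Lemma \ref{knn}, so they apply to any nonnegative weights that depend on
the design alone, sum to one and satisfy those conclusions. For the finite-sample
behaviour of the estimators we refer to the numerical studies in \cite{nav25}.

\appendix
\section{Appendix: Proofs}\label{app}

We begin with some direct consequences of the assumptions. The sequence $\psi_n$ is
nondecreasing for $n\ge3$, so (A4) shows that $ne^{-\theta\psi_n}$ is bounded. Together
with (A5), this gives
\begin{equation}\label{sizes}
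\log n=O(\psi_n),\qquad \psi_n=o(k/\sqrt n),\qquad \rho_n=o(n^{-1/4}),\qquad h\to0 .
\end{equation}
Since $\phi(s)\le Cs$ near $0$, the index $\tau$ of regular variation of $\phi$ is at
least $1$, and $h\ge ck/n$. Using (A1) at one fixed $s$ shows that $g$ is bounded. As
$\phi(h)=k/n$, for each fixed $t>0$ we have
\begin{equation}\label{mass}
\frac nk\,\varphi_\chi(th)\to g(\chi)t^\tau\quad\text{uniformly in }\chi\in\SF .
\end{equation}
Fix $A>0$ and let $n$ be large. For $0\le s\le Ah$ we have
$\phi(s)\le C\varphi_\chi(s)\le C\varphi_\chi(Ah)\le Ck/n$, so (A1) gives
$n\varphi_\chi(s)=ng(\chi)\phi(s)+O(kh^\alpha)$ uniformly in $\chi$ and $s$. Since
$\phi'<C$, and $\varphi_\chi(s)=0$ for $s\le0$, it follows that
\begin{equation}\label{shell}
n\{\varphi_\chi(t)-\varphi_\chi(s)\}\le C\{n(t-s)+kh^\alpha\}
\qquad(\chi\in\SF,\ s\le t\le Ah).
\end{equation}

Below, $Z$ denotes a real function of $(X,\cX,Y,U)$, $Z_i$ is its value at the $i$th
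observation, and $\mathbf{Z}=(Z_1,\dots,Z_n)^{\top}$. We call $Z$ \emph{regular} if
$\E(|Z|^r\mid\cX)\le C$ and $\E(Z\mid\cX)=f(\cX)$ with $f$ $\alpha$-H\"older on $\SF$.
The \emph{error} of $Z$ is then $e=Z-f(\cX)$, and it satisfies $\E(e\mid\cX)=0$ and
$\E(|e|^r\mid\cX)\le C$. The regular variables form a vector space, on which
$Z\mapsto e$ is linear.

\subsection{Technical lemmas}

We use two classical inequalities. Bernstein's inequality (\citealt{vw96}, Lemma 2.2.9)
says that if $D_1,\dots,D_n$ are independent and centred, with $|D_i|\le L$ and
$\sum_i\E D_i^2\le v$, then
\[
P\Big(\Big|\sum_iD_i\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2v+2Lx/3}\Big).
\]
Burkholder's inequality (\citealt{bu73}, Theorem 3.2), followed by Minkowski's, says
that for martingale differences $D_1,\dots,D_n$ and $r\ge2$, the $L^r$ norms satisfy
\begin{equation}\label{burk}
\Big\|\sum_iD_i\Big\|_r^2\le C_r\sum_i\|D_i\|_r^2 .
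\end{equation}
Assumptions (A1)--(A6) are in force in the three lemmas.

\begin{lemma}\label{balls}
Let $\E(|Z|^r\mid\cX)\le C$ and put $T_Z(\chi,s)=\sum_{i=1}^nZ_i1_{B(\chi,s)}(\cX_i)$.
For every $A>0$,
\[
\sup_{\chi\in\SF,\ 0\le s\le Ah}\big|T_Z(\chi,s)-\E T_Z(\chi,s)\big|=O(k\rho_n)
\quad a.s.
\]
\end{lemma}

\begin{proof}
By treating positive and negative parts separately, we may take $Z\ge0$. We may also
replace $Z$ by $\min(Z,n^{1/4})$. Indeed, $\sum_iP(Z_i^4>i)\le\E Z^4<\infty$, so a.s.\
this changes none of $Z_1,\dots,Z_n$ once $n$ is large. Also
$(Z-n^{1/4})_+\le Z^3/\sqrt n$, so by (\ref{mass}) the means change by
$O(k/\sqrt n)=O(k\rho_n)$. Write $T$ for the truncated sum.

Put $\delta=2\log n/n$; then $\delta=o(k/n)=o(h)$. Choosing a point of $\SF$ in each ball
of a minimal cover gives at most $e^{\psi_n}$ centres $\chi'$, such that every
$\chi\in\SF$ is within $\delta$ of one of them. Consider the balls $B(\chi',l\delta)$
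with $l$ an integer, $-1\le l\le Ah/\delta+2$. For large $n$ there are at most
$ne^{\psi_n}\le e^{C\psi_n}$ of them, and their radii are at most $2Ah$. For each, $T$
has variance at most $Ck$, by (\ref{mass}). Since $n^{1/4}\sqrt{k\psi_n}\le k$ for large
$n$, Bernstein's inequality gives
\[
P\Big(\max_{\chi',l}|T(\chi',l\delta)-\E T(\chi',l\delta)|>\lambda\sqrt{k\psi_n}\Big)
\le2\exp\Big(C\psi_n-\frac{\lambda^2\psi_n}{C+\lambda}\Big).
\]
For a large constant $\lambda$ this is summable, by (A4). By the Borel--Cantelli lemma,
the maximum is $O(\sqrt{k\psi_n})=O(k\rho_n)$ a.s.

Now take any $\chi$ and $s$. Choose $\chi'$ within $\delta$ of $\chi$ and let
$l=\lfloor s/\delta\rfloor$. The triangle inequality and $Z\ge0$ give
\[
T(\chi',(l-1)\delta)\le T(\chi,s)\le T(\chi',(l+2)\delta),
\]
and the same holds for the means. By (\ref{shell}) and the boundedness of
$\E(Z\mid\cX)$, the two outer means differ by $O(\log n+kh^\alpha)$. This is $O(k\rho_n)$
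by (\ref{sizes}).
\end{proof}

\begin{lemma}\label{knn}
\begin{itemize}
\item[(a)] There are constants $A$ and $C$ such that, a.s.\ for all large $n$, the
weights are well defined, $H_{k,\chi}\le Ah$ and $\omega_k(\chi,\cX_i)\le C/k$, for all
$\chi\in\SF$ and $i\le n$.
\item[(b)] If $Z$ is regular, then
$\sup_{\chi\in\SF}\big|\sum_i\omega_k(\chi,\cX_i)Z_i-f(\chi)\big|=O(\rho_n)$ a.s.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Lemma \ref{balls} with $Z=1$, together with (\ref{mass}), shows that for fixed $t>0$,
a.s., $N(\chi,th)/k\to g(\chi)t^\tau$ uniformly in $\chi$. Choose $a,A>0$ with
$a^\tau\sup g<1<A^\tau\inf g$. Then, a.s.\ for large $n$, we have $ah<H_{k,\chi}\le Ah$
for every $\chi$. Writing $K_i=K(d(\chi,\cX_i)/H_{k,\chi})$, we get
\begin{equation}\label{denom}
\sum_iK_i\ge K(1/2)\,N(\chi,ah/2)\ge ck .
\end{equation}
Since $K_i\le K(0)$, this proves (a).

(b) Write $Z_i=f(\cX_i)+e_i$. By (a), $|f(\cX_i)-f(\chi)|\le Ch^\alpha$ whenever $K_i>0$.
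As $K$ is nonincreasing, for $t>0$ the set $\{i:K_i>t\}$ is either empty or of the form
$\{i:\cX_i\in B(\chi,s)\}$ with $0\le s\le Ah$. Therefore, uniformly in $\chi$,
\[
\Big|\sum_iK_ie_i\Big|=\Big|\int_0^{K(0)}\sum_{i:K_i>t}e_i\,dt\Big|
\le K(0)\sup_{0\le s\le Ah}|T_e(\chi,s)|=O(k\rho_n)\quad\text{a.s.},
\]
by Lemma \ref{balls} and $\E T_e=0$. Divide by $\sum_iK_i$ and use (\ref{denom}).
\end{proof}

\begin{lemma}\label{rss}
If $Z$ and $Z'$ are regular, with errors $e$ and $e'$, then
\[
\tl{Z}^{\top}\tl{Z}'=\sum_{i=1}^ne_ie_i'+o(\sqrt n)\quad a.s.
\]
\end{lemma}

\begin{proof}
By polarization, that is, by considering $Z+Z'$ and $Z-Z'$, it is enough to treat
$Z'=Z$. Put
\[
b_i=f(\cX_i)-\sum_jv_{ij}f(\cX_j),\qquad
\Delta_i=f(\cX_i)-\sum_jv_{ij}Z_j=b_i-\sum_jv_{ij}e_j .
\]
The $i$th entry of $\tl{Z}$ is $e_i+\Delta_i$. Hence
\begin{gather*}
\|\tl{Z}\|^2-\sum_ie_i^2=\sum_i\Delta_i^2-2\sum_iv_{ii}e_i^2+2M_n,\\
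\text{where}\quad M_n=\sum_ie_i\Big(b_i-\sum_{j<i}(v_{ij}+v_{ji})e_j\Big).
\end{gather*}
By Lemma \ref{knn} and the strong law of large numbers, a.s.,
$\sum_i\Delta_i^2=O(n\rho_n^2)$ and $\sum_iv_{ii}e_i^2=O(n/k)$. Both are $o(\sqrt n)$.

To bound $M_n$, let $E_n$ be the event that $\mathbf{V}$ is well defined,
$\max_i|b_i|\le Ch^\alpha$ and $\max_{i,j}v_{ij}\le C/k$. It depends only on
$\cX_1,\dots,\cX_n$. If $C$ is large enough, Lemma \ref{knn}(a) shows that a.s.\ it
occurs for all large $n$. On $E_n$ we have $\sum_{i,j}v_{ij}^2\le Cn/k$, because each row
of $\mathbf{V}$ sums to one.

Condition on $\cX_1,\dots,\cX_n$, within $E_n$. The $b_i$ and $v_{ij}$ are then
constants, and the $e_i$ are independent and centred, with $\|e_i\|_r\le C$. So $M_n$ is
a sum of martingale differences, in each of which $e_i$ is independent of the bracket
that it multiplies. Applying (\ref{burk}) to the outer sum and then to the inner sums,
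\[
\|M_n\|_r^2\le C\sum_i\Big(b_i^2+\sum_{j<i}(v_{ij}+v_{ji})^2\Big)
\le Cn\Big(h^{2\alpha}+\frac1k\Big)\le Cn\rho_n^2 .
\]
For every $x>0$, Markov's inequality now gives
$P(\{|M_n|>x\sqrt n\}\cap E_n)\le C(\rho_n/x)^r=O(n^{-r/4})$. This is summable because
$r>4$, so $M_n=o(\sqrt n)$ a.s.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Put $R=Y-W^{\top}\bo$. By (A2) and (A6), $R$ is regular, with regression function $m$ and
error $\varepsilon-U^{\top}\bo$. The coordinates of $W$ are regular too, with regression
functions $g_1,\dots,g_p$ and error vector $\eta+U$. Let
\[
\zeta=(\eta+U)(\varepsilon-U^{\top}\bo)+\Su\bo
=\varepsilon\eta-\eta U^{\top}\bo+\varepsilon U-(UU^{\top}-\Su)\bo .
\]
The four terms on the right are square integrable, by (A6). They are centred and pairwise
uncorrelated, because $U$ is independent of $(\eta,\varepsilon)$ and each of $U$, $\eta$,
$\varepsilon$ and $\varepsilon\eta$ has mean zero. Thus $\zeta$ is centred, with
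covariance matrix $\bG$. Write $\bar\zeta_n=n^{-1}\sum_i\zeta_i$.

Apply Lemma \ref{rss} entry by entry. With the strong law of large numbers, it gives,
a.s.,
\[
n^{-1}\tl{W}^{\top}\tl{W}-\Su\to\E(\eta+U)^{\otimes2}-\Su=\bB,\qquad
n^{-1}\tl{W}^{\top}\tl{R}+\Su\bo=\bar\zeta_n+o(n^{-1/2}).
\]
In particular, the inverse in (\ref{est}) exists a.s.\ for all large $n$. Substituting
$\tl{Y}=\tl{W}\bo+\tl{R}$ there, we obtain
\begin{align}
\bh-\bo&=\big(n^{-1}\tl{W}^{\top}\tl{W}-\Su\big)^{-1}
\big(n^{-1}\tl{W}^{\top}\tl{R}+\Su\bo\big)\nonumber\\
&=\big(\bB^{-1}+o(1)\big)\big(\bar\zeta_n+o(n^{-1/2})\big)\quad\text{a.s.}\label{lin}
\end{align}

\noindent\textit{Proof of Theorem \ref{main}(i).}
Apply the central limit theorem to the iid vectors $\zeta_i$, and Slutsky's lemma to
(\ref{lin}). \hfill$\Box$

\medskip
\noindent\textit{Proof of Theorem \ref{main}(ii).}
Let $\ell_n=(2\log\log n/n)^{1/2}$. By \cite{hw41}, the mean $\bar D_n$ of iid centred
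variables with finite variance $s^2$ satisfies $\limsup|\bar D_n|/\ell_n=s$ a.s. Applied
to the coordinates of $\zeta$, this gives $\bar\zeta_n=O(\ell_n)$, so (\ref{lin}) becomes
$\bh-\bo=\bB^{-1}\bar\zeta_n+o(\ell_n)$ a.s. Now apply the same law to the $j$th
coordinate of $\bB^{-1}\zeta$, whose variance is $\sigma_{jj}$. \hfill$\Box$

\medskip
\noindent\textit{Proof of Theorem \ref{main}(iii).}
We have
\[
\widehat m_k(\chi)-m(\chi)=\Big(\sum_i\omega_k(\chi,\cX_i)R_i-m(\chi)\Big)
-\Big(\sum_i\omega_k(\chi,\cX_i)W_i\Big)^{\top}(\bh-\bo).
\]
By Lemma \ref{knn}(b), a.s.\ and uniformly in $\chi$, the first bracket is $O(\rho_n)$ and
the second is $O(1)$. (The $g_j$ are bounded, being H\"older on a totally bounded set.)
Finally, $\bh-\bo=O(\ell_n)=O(\rho_n)$ a.s., by (ii) and (\ref{sizes}). \hfill$\Box$

\subsection{The example of Remark \ref{gpos}}\label{counter}

This subsection plays no part in the proof of the theorem.

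\medskip
\noindent\textit{The model.}
For each \emph{level} $j\ge1$, take $2^{60j}$ copies of the circle
$\mathbb{R}/\mathbb{Z}$, and let $\SF$ be the disjoint union of all these circles. Two
points with levels $j,j'$ and positions $t,t'$ are at distance $d_0+|t-t'|$. Here
$|t-t'|$ is arc length, $d_0=0$ for points of the same circle, and $d_0=2^{-\min(j,j')}$
otherwise. (Like every separable metric space, $\SF$ is isometric to a set of curves in
$C[0,1]$.) Let $\cX$ have level $j$ with probability $3\cdot4^{-j}$, and be uniform given
its level. Take $p=1$, $\beta_0=0$, and $m=g_1=4^{-j}$ on level $j$. Let $\eta$,
$\varepsilon$ and $U$ be uniform on $\{-1/2,1/2\}$, independent of each other and of
$\cX$. Take $K=1_{[0,1]}$ and $k=\lceil n^{0.7}\rceil$.

Let $g(\chi)>0$ be the probability of the circle that contains $\chi$. For $0<s\le1/2$ we
have $\varphi_\chi(s)=2\E(s-d_0(\chi,\cX))_+$. This is positive and continuous in $s$,
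and
\[
0\le\frac{\varphi_\chi(s)}{2s}-g(\chi)\le\sum_{j:\,2^{-j}<s}3\cdot4^{-j}\le4s^2 .
\]
Also $|m(\chi)-m(\chi')|\le d(\chi,\chi')^2$, so we can take $\phi(s)=2s$ and $\alpha=2$.
The circles with $2^{-j}<s/2$ are covered together by $O(1/s)$ balls of radius $s$, and
there are $O(s^{-60})$ other circles. Hence $\psi_n\asymp\log n$. Since
$k\asymp n^{0.7}$ and $\sqrt n\,h^2\asymp n^{-0.1}$, all the hypotheses of \cite{nav25}
hold, with $g$ positive pointwise.

\medskip
\noindent\textit{The bias.}
Let $b_i=m(\cX_i)-\sum_jv_{ij}m(\cX_j)$ and $J=\lceil(\log_2n)/60\rceil$. Condition on
$\cX_1$, and suppose that it has level $J$. The probability that another observation lies
on its circle is at most $3\cdot4^{-J}\to0$. The points at distance less than $2^{1-J}$
from $\cX_1$ all have level at least $J$, and their total probability is of order
$8^{-J}\asymp n^{-0.05}\gg k/n$. So, with probability tending to one, the other $k-1$
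neighbours of $\cX_1$ are the observations of level at least $J$ with the closest
positions.

Levels are independent of positions, so the proportion of these neighbours whose level
exceeds $J$ tends to $1/4$ in probability. Thus $b_1\ge c4^{-J}$ with conditional
probability tending to one. By Markov's inequality, with probability tending to one, the
same bound holds for at least half of the observations of level $J$, whose number is of
order $n4^{-J}$. In that case $\|\mathbf{b}\|^2\ge cn64^{-J}\ge cn^{0.9}$.

\medskip
\noindent\textit{The conclusion.}
Put $\mathbf{P}=\mathbf{I}-\mathbf{V}$ and $\xi=\eta+U$. Then
$\tl{W}=\mathbf{b}+\mathbf{P}\boldsymbol{\xi}$ and
$\tl{Y}=\mathbf{b}+\mathbf{P}\boldsymbol{\varepsilon}$. Since $\sum_{i,j}v_{ij}^2\le n/k$,
the operator norm satisfies $\|\mathbf{P}\|=O(n^{0.15})$. Given the design,
$\tl{W}^{\top}\tl{Y}$ has mean $\|\mathbf{b}\|^2$ and variance at most
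$Cn(\|\mathbf{P}\|^2+\|\mathbf{P}\|^4)=O(n^{1.6})$. So $\tl{W}^{\top}\tl{Y}\ge cn^{0.9}$
with probability tending to one, while $|\tl{W}^{\top}\tl{W}-n/4|\le Cn$. With
probability tending to one, therefore, $\widehat\beta_{0k}$ is either undefined or
satisfies $|\widehat\beta_{0k}|\ge cn^{-0.1}$. This contradicts (i) and (ii).

Finally, fix $\chi$ of level $1$. Its $k$ neighbours eventually lie on its own circle, so
\[
\widehat m_k(\chi)-m(\chi)=O_P(k^{-1/2})-\big(1/4+o_P(1)\big)\widehat\beta_{0k}.
\]
Since $\rho_n\asymp n^{-0.35}\sqrt{\log n}$, (iii) fails as well. \hfill$\Box$

\end{document}
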